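# A Short Proof of the Throughput-Delay Guarantee for Unit-Disk Wireless Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pei, Parthasarathy, Srinivasan and Vullikanti gave a bi-criteria approximation for maximizing throughput when each session $c$ has a target average delay $\Delta(c)$. Their setting is a unit-disk network with $h$-hop interference, for constant $h$, and i.i.d. arrivals of bounded second moment. With $\Delta_m=\max_c\Delta(c)$ and $\kappa=\log\Delta_m/\log\log\Delta_m$, they obtain an $\Omega(1/\kappa)$ fraction of the optimal throughput and delays $O((\kappa\Delta(c))^2)$. We prove this theorem, in the same model and for the same random-access scheduler, by two elementary potential arguments. Routes are chosen greedily, with no linear program or rounding. Delay is bounded by one drift inequality, with no auxiliary queueing system. The proof also gives more: for every integer $k\ge1$, an $\Omega(\Delta_m^{-1/k})$ fraction of the optimum with delays $O(k\Delta(c)+k^2)$.**

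***Index Terms*—Approximation Algorithms, End-to-end Delay, Greedy Routing, Lyapunov Functions, Random Access.**

## I. Introduction

Routes and rates in a multi-hop wireless network determine both how much traffic is delivered and how long it waits. The *Delay-constrained Throughput Maximization* (DCTM) problem asks for the largest total rate at which every session $c$ keeps its average delay within a target $\Delta(c)$. Pei et al. [13] showed that, on unit-disk networks, both criteria can be approximated within factors that do not depend on the size of the network.

Their proof has two parts. To bound delay, they compare the queues of a flow with two successive auxiliary systems and then analyze each queue of the last one. To choose routes, they solve a linear program, decompose and filter its solution, and group the paths into bins. They then round a minimax integer program using an extension of the Lovász Local Lemma [15].

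We replace both parts by direct arguments.

1. *Delay from one drift inequality.* Consider any symmetric interference relation, i.i.d. arrivals of bounded second moment, and rates that meet the stability condition of [13]. We show that random access gives a flow of rate $\lambda$ on $H$ hops an average delay of $O(H/\lambda+1/\lambda^2)$ (Theorem 1). The bound in [13] is $O(H^2/\lambda^2)$. We work with the actual queues, and dependence between links needs no separate treatment.

2. *Routes from one greedy loop.* For unit-disk networks with constant-hop interference, we repeatedly select the cheapest short path under exponential prices. A single recurrence for the total price proves the throughput guarantee (Theorem 2). The algorithm is deterministic and needs only shortest-path computations.

Together these give the main theorem of [13], namely its Theorem 2 and Corollary 1, including the guarantees on the length and rate of every flow. Our proofs invoke no outside theorem. We do not treat the hardness results of [13], or its asynchronous and multi-channel extensions.

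*Organization.* Section II describes the origins of the ideas, and Section III fixes the model. Sections IV and V contain the two arguments. Section VI concludes.

## II. Related Work

*Arbitrary wireless networks:* The model and scheduler are those of [13], which contains the only proof of the theorem that we know of. We keep four elementary ideas from that paper and reprove them: the success probability of random access, the averaging argument for short paths, the grid of cells, and the shortcutting of paths. Table I compares the results.

Delay linear in the hop count is known for other protocols. Huang, Lin and Wang [8] obtain it with window-based flow control, and Kesselheim [10] obtains it up to a factor of the frame length. Jones and Modiano [9] study hard deadlines for deterministic traffic on fixed routes.

*Packing and routing:* Our greedy rule belongs to a well-known family. Prices of the form $\rho^{\mathrm{load}}-1$ appear in the work of Awerbuch, Azar and Plotkin [1]. Routing on a cheapest path while tracking the total price is the method of Garg and Könemann [7]. It was adapted to unsplittable flow by Briest, Krysta and Vöcking [6], and by Azar, Gamzu and Gutner [2], whose variant with repeated requests is closest to ours. The analyses in [2], [6], [7] start with a positive price on every edge, which introduces the network size. Starting from zero, as in [1], introduces the path length instead.

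Related greedy guarantees appear in [3], [12]. The form of our trade-off is also familiar: Bansal et al. [5] obtain an $O(M^{1/k})$ approximation for packing programs with column sparsity $M$ and integer width $k$ (see also [4]). Their rounding with alteration could replace the Local Lemma in [13]. That route would still need the linear program, its path decomposition, a tail estimate, and the queueing analysis.

*Lyapunov functions:* Smith and Hassibi [14] prove stability of erasure networks using a sum of exponential terms, one for each cut. Our sum $Z$ in Section IV is of this kind. We take its logarithm, so that second moments of the arrivals suffice, and then square it as in the classical single-queue bound of Kingman [11].

TABLE I: Guarantees in the unit-disk model of Section III. In every row, the paths of session $c$ have at most $2\Delta(c)$ links.

| Result | Fraction of optimum | Rate of each flow | Average delay |
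|---|---|---|---|
| [13] | $\Omega(1/\kappa)$ | $\Omega(1/\kappa)$ | $O(\kappa^2\Delta(c)^2)$ |
| Corollary 1(i) | $\Omega(1/\sqrt{\log\Delta_m})$ | $\Omega(1/\kappa)$ | $O(\kappa\Delta(c)+\kappa^2)$ |
| Corollary 1(ii) | $\Omega(1)$ | $\Omega(1/\log\Delta_m)$ | $O(\Delta(c)\log\Delta_m+\log^2\Delta_m)$ |

## III. Network Model and Scheduling

### A. Network Model

The network is a directed graph $G=(\mathcal V,\mathcal L)$ with a symmetric interference relation on its links. Let $\mathcal I(l)$ be the set of other links that interfere with $l$, and let $\mathcal I^+(l)=\mathcal I(l)\cup\{l\}$. Time is slotted. The links that succeed in a slot are pairwise non-interfering, and each carries one packet. Let $I_{max}$ be the largest number of pairwise non-interfering links in any set $\mathcal I^+(l)$.

Section V uses the *unit-disk model*, as does the main theorem of [13]. Nodes are points in the plane, and two nodes are linked in both directions exactly when their distance is at most 1. Two links interfere exactly when some end of one is at most $h$ hops from some end of the other. Here $h\ge0$ is a fixed integer.

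A session $c$ has distinct source and destination nodes. A *flow* $f$ of $c$ is a path from the source to the destination, with $|f|$ links and a rate $\lambda(f)>0$. We write $\lambda(c)$ for the total rate of the flows of $c$, and $\lambda(l)$ for the total rate of the flows using link $l$.

At the end of slot $t$, a number $A_f(t)$ of new packets enter $f$. These numbers are independent across flows and i.i.d. over time, with mean $\lambda(f)$ and second moment at most a constant $A^{(2)}$. Each link keeps one FIFO queue per flow, initially empty. A transmitted packet joins its next queue at the end of the slot.

### B. Throughput, Delay and Problem Definition

For a process $X(t)$, write
$$\overline X=\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\mathbb E\,X(\tau).$$
Let $Q_f(t)$ be the total backlog of $f$ at the start of slot $t$. The system is *stable* if every $\overline Q_f$ is finite. As in [13], average delay is measured through Little's law: the delay of $f$ is $D(f)=\overline Q_f/\lambda(f)$. The delay of a session, or of the network, is the rate-weighted mean of the delays of its flows.

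Let $OPT$ be the supremum of $\sum_c\lambda(c)$ over all routes, rates and stable schedulers for which each session $c$ has delay at most $\Delta(c)$.

Every stable system, whatever its scheduler, has two properties.

**(F1)** If at most $a$ links of a set $\mathcal S$ can succeed together, then $\sum_{l\in\mathcal S}\lambda(l)\le a$.

**(F2)** Every flow has $D(f)\ge|f|$.

Indeed, the expected total backlog stays bounded along some sequence of times $t\to\infty$. By such a time, each link of $f$ has carried $\lambda(f)t-O(1)$ packets of $f$ in expectation. This gives (F1). It also gives (F2), because a packet is counted in the backlog in every slot in which it is transmitted.

By (F2), we may discard sessions with $\Delta(c)<1$. To keep the logarithms well defined, set
$$\Delta_m=\max\{16,\max_c\Delta(c)\},\qquad \kappa=\frac{\ln\Delta_m}{\ln\ln\Delta_m}.$$

### C. Random-access Scheduling

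Fix any $\epsilon\in(0,1)$, and put $x(l)=e\lambda(l)/(1-\epsilon)$. In each slot, every link $l$ that holds a packet attempts to transmit with probability $1-e^{-x(l)}$, independently of the others. It offers the attempt to flow $f$ with probability $\lambda(f)/\lambda(l)$. A packet is sent if the chosen queue is nonempty and no link of $\mathcal I(l)$ attempts.

The stability condition of [13] is
$$\sum_{l'\in\mathcal I^+(l)}\lambda(l')\le\frac{1-\epsilon}{e}\qquad\text{for all } l\in\mathcal L. \tag{1}$$
Equivalently, $x$ sums to at most 1 on every $\mathcal I^+(l)$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\epsilon$, $A^{(2)}$ and, in the unit-disk model, $h$.

## IV. Delay Upper-bounds

This section allows any symmetric interference relation.

*Theorem 1:* Suppose that the rates satisfy (1). Under random access:

(i) the system is stable;

(ii) each flow has $D(f)=O\big(|f|/\lambda(f)+1/\lambda(f)^2\big)$;

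(iii) the network delay is $O\big(\sum_f(|f|+1/\lambda(f))\big/\sum_f\lambda(f)\big)$.

By (F1), any rate vector that some scheduler stabilizes satisfies (1) after scaling by $(1-\epsilon)/(eI_{max})$. Since also $\lambda(f)\le1\le|f|$, this statement contains all three parts of Theorem 1 of [13].

*Proof:* Fix a flow $f$ with $H$ links. Put $\mu=\lambda(f)/(1-\epsilon)$ and $\delta=\epsilon/3$. In a given slot, let $q_i$ be the backlog of $f$ at its $i$th link, $d_i\in\{0,1\}$ the number of its packets sent over that link, and $A$ its number of new packets. A prime denotes the value in the next slot, and $\mathbb E_t$ denotes expectation given the past.

(1) **Service of a nonempty queue.** Suppose that $q_i>0$, and let $l$ be the $i$th link. By Inequality (1), all links of $\mathcal I(l)$ are silent with probability at least $e^{x(l)-1}$. Hence
$$\mathbb E_t d_i\ \ge\ \frac{\lambda(f)}{\lambda(l)}\big(1-e^{-x(l)}\big)e^{x(l)-1}\ \ge\ \frac{\lambda(f)}{\lambda(l)}\cdot\frac{x(l)}e\ =\ \mu. \tag{2}$$

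(2) **The potential.** Let $S_i=q_1+\dots+q_i$, with $S_0=0$. Then $S_i'=S_i-d_i+A$ for $i\ge1$. Thus $S_i$ drifts downward whenever $q_i>0$, and we choose weights under which the empty queues hardly count:
$$z_i=\delta^i(1-\delta)^{-S_i},\qquad Z=\sum_{i=0}^H z_i,\qquad \Phi=\ln Z.$$
Since $z_0=1$, we have $\Phi\ge0$.

If $q_i=0$, then $z_i=\delta z_{i-1}$. The empty queues therefore have total weight at most $\delta Z$, and the nonempty ones have total weight at least $Z-\delta Z-1$. By Inequality (2), the weighted service $R=\sum_{i=1}^H d_iz_i/Z\in[0,1]$ satisfies
$$\mathbb E_tR\ge\mu\,(1-\delta-1/Z). \tag{3}$$

(3) **The drift.** For $i\ge1$ we have $z_i'=z_i(1-\delta d_i)(1-\delta)^{-A}$, while $z_0'=z_0$. Hence $Z'\le Z(1-\delta R)(1-\delta)^{-A}$. Taking logarithms and using $\ln y\le y-1$ twice gives
$$0\le\Phi'\le\Phi+\delta Y,\qquad\text{where } Y=\frac A{1-\delta}-R. \tag{4}$$
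The first term of $Y$ has mean $\mu(1-3\delta)/(1-\delta)\le\mu(1-2\delta)$. Using Inequality (3) and $\delta<1/3$, we obtain
$$\mathbb E_tY\le\mu\,(1/Z-\delta),\qquad \mathbb E_tY^2\le B:=3A^{(2)}+1.$$
Square Inequality (4) and use $\Phi/Z\le1$:
$$\mathbb E_t\big[(\Phi')^2\big]-\Phi^2\ \le\ 2\delta\mu+\delta^2B-2\delta^2\mu\,\Phi. \tag{5}$$

(4) **Averaging.** By Inequality (5), $\mathbb E\,\Phi(t)^2$ is finite for every $t$. Take expectations and sum over the first $t$ slots. The left side telescopes to at least $-\Phi(0)^2$, so $\overline\Phi\le1/\delta+B/(2\mu)$.

Finally, $\Phi\ge\ln z_H\ge\delta S_H-H\ln(1/\delta)$ and $S_H=Q_f$. Therefore
$$\overline Q_f\le\frac1\delta\Big(H\ln\frac1\delta+\frac1\delta+\frac B{2\mu}\Big)=O\Big(|f|+\frac1{\lambda(f)}\Big).$$
All three claims follow from the definitions. ■

## V. Multi-commodity Flows with Delay Guarantees

By Theorem 1, it remains to find short paths with large rates that satisfy Inequality (1). Call a path of session $c$ *short* if it has at most $2\Delta(c)$ links.

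*Theorem 2:* In the unit-disk model, let $k\ge1$ be an integer. A deterministic algorithm, with running time polynomial in $k$ and the input size, finds flows satisfying Inequality (1) such that:

(i) $\sum_c\lambda(c)=\Omega(\Delta_m^{-1/k})\cdot OPT$;

(ii) every flow uses a short path and has rate $\Omega(1/k)$.

*Corollary 1:* Under random access, these flows are stable, and each session $c$ and each of its flows has average delay $O(k\Delta(c)+k^2)$. In particular:

(i) For $k=\lceil2\kappa\rceil$, the throughput is $\Omega(OPT/\sqrt{\ln\Delta_m})$, and hence $\Omega(OPT/\kappa)$. Every flow has rate $\Omega(1/\kappa)$. The delays are $O(\kappa\Delta(c)+\kappa^2)$, and hence $O((\kappa\Delta(c))^2)$. This contains the main theorem of [13].

(ii) For $k=\lceil\ln\Delta_m\rceil$, the throughput is $\Omega(OPT)$ and the delays are $O(\Delta(c)\ln\Delta_m+\ln^2\Delta_m)$.

The corollary follows by applying Theorem 1 to the flows of Theorem 2. For part (i), note that $\Delta_m^{1/(2\kappa)}=\sqrt{\ln\Delta_m}\le\kappa$, because $\ln y\le\sqrt y$. We now prove Theorem 2.

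(Step 1) **Cells.** If $h\ge1$, partition the nodes into *cells* using a grid of half-open squares of side $1/2$. If $h=0$, make each node its own cell. A link or path *meets* a cell if it has a node there. In both cases the following hold.

**(C1)** Any two nodes of a cell are adjacent, and any two links that meet the same cell interfere.

**(C2)** For each link $l$, there are at most $K=2(4h+1)^2$ cells such that every link of $\mathcal I^+(l)$ meets one of them.

For (C2), take the cells containing a node within $h$ hops of an end of $l$. When $h\ge1$, these nodes lie in two disks of radius $h$, each meeting at most $(4h+1)^2$ squares.

(Step 2) **The greedy algorithm.** A short path has at most $M=2\Delta_m+1$ nodes. Put $\rho=3\lceil M^{1/k}\rceil$, so that
$$\rho^k\ge e^kM\qquad\text{and}\qquad\rho=O(\Delta_m^{1/k}).$$
The algorithm maintains a multiset of selected paths, initially empty. The *load* $n(b)$ of a cell $b$ is the number of selected paths that meet it, and its *price* is
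$$w(b)=\rho^{\,n(b)}-1.$$
The price $w(v)$ of a node is that of its cell. The price $w(f)$ of a path is the sum of the prices of its nodes.

> Find a cheapest short path over all sessions, breaking ties in favor of fewer links. If it meets a cell of load $k$, stop. Otherwise, select it and repeat.
>
> Give each selection the rate $(1-\epsilon)/(9Kk)$, adding the rates of repeated selections.

If there is no short path, then $OPT=0$ by (F2), and we output no flows.

Loads never exceed $k$, so there are at most $k|\mathcal V|$ selections. Prices are integers with $O(k+\log M)$ bits. Each path is found by running $\min\{\lfloor2\Delta(c)\rfloor,|\mathcal V|\}$ rounds of Bellman–Ford for each session $c$. This proves the running time, and claim (ii) holds by construction.

(Step 3) **Feasibility.** A selected path cannot have two nonconsecutive nodes in one cell. Otherwise, by (C1), we could join them directly, removing links without raising the price. So at most three links of the path meet any given cell.

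By (C2), the selected paths therefore use links of $\mathcal I^+(l)$ at most $3Kk$ times in total. The sum of the rates on these links is at most $(1-\epsilon)/3$, and Inequality (1) holds.

(Step 4) **Some short path is cheap.** Claim (i) is trivial if $OPT=0$, so let $T=OPT/4>0$. At any stage, let $W=\sum_bw(b)$, and let $\alpha$ be the least price of a short path. We show that
$$\alpha\le W/T. \tag{6}$$
Take any stable solution $\lambda^*$ that meets the delay targets. By (F2), the rate-weighted mean path length of session $c$ is at most $\Delta(c)$. Short paths thus carry at least half of its rate. By (C1) and (F1), the links meeting any one cell have total rate at most 1. Hence
$$\frac\alpha2\sum_c\lambda^*(c)\ \le\ \sum_f\lambda^*(f)w(f)\ \le\sum_{l=(u,v)}\lambda^*(l)\big(w(u)+w(v)\big)\ \le\ 2W.$$
Taking the supremum over $\lambda^*$ gives Inequality (6).

(Step 5) **Many paths are selected.** Consider $U=W/T+M$, which starts at $M$. Selecting a path $f$ increases $W$ by
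$$(\rho-1)\sum_{b\text{ met by }f}\big(w(b)+1\big)\ \le\ \rho(\alpha+M)\ \le\ \rho U.$$
So each selection multiplies $U$ by at most $1+\rho/T\le e^{\rho/T}$.

Suppose that the algorithm stops after $N$ selections. The cheapest short path then meets a cell of price $\rho^k-1$, and so
$$e^kM\ \le\ \rho^k\ \le\ \alpha+1\ \le\ U\ \le\ Me^{\rho N/T}.$$
Thus $N\ge kT/\rho$, and
$$\sum_c\lambda(c)=\frac{(1-\epsilon)N}{9Kk}\ \ge\ \frac{1-\epsilon}{36K\rho}\,OPT\ =\ \Omega(\Delta_m^{-1/k})\cdot OPT.$$
This proves claim (i) and completes the proof of Theorem 2. ■

## VI. Conclusion and Open Problems

The guarantee of [13] follows from the drift inequality (5) and the price inequality (6). The delay proof uses the scheduler only through Inequality (2). It therefore applies to any scheduler that, given the past, serves each nonempty queue of $f$ with probability at least $\lambda(f)/(1-\epsilon)$.

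Our argument leaves two questions open. Can random access achieve a constant fraction of $OPT$ with delays $O(\Delta(c))$? Is there an equally direct proof when throughput must be shared fairly among the sessions?
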